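# Switching-Rate Thresholds for Robust Stabilization of Linear Hyperbolic PDEs with Small Markov Jumps in the Riemann Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backstepping results for Markov-jumping hyperbolic PDEs use Riemann coordinates shared by all modes, although in physical models these coordinates often depend on the jumping parameter. We study a $2\times2$ linear system, close to a nominal plant in standard backstepping form, whose Riemann coordinates jump with small amplitude $\delta$. The jumps follow a finite, irreducible, time-homogeneous Markov chain with rates of order $\tau$. We find explicit constants $0<\chi_-\le\chi_+\le\infty$ that govern the limit $\delta\to0$. If $\limsup\tau\delta^2<\chi_-$, the nominal backstepping law is mean-square exponentially stabilizing, with exact kernels or sufficiently accurate neural-operator kernels. If $\liminf\tau\delta^2>\chi_+$, no causal controller stabilizes the plant in mean square, even one that observes the state and the mode. The constants coincide if the chain is reversible and either one scalar parameter drives the jumps or the two nominal speeds are equal. In these cases nominal backstepping has asymptotically the largest possible margin. We apply the results to traffic flow and to a gas pipe.

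## 1. Introduction

Traffic flow, gas pipes and open channels are modeled by $2\times2$ hyperbolic PDEs actuated at a boundary [4]. Backstepping stabilizes their linearizations in finite time [9, 15], and neural operators (NO) can replace the kernel solver while preserving exponential stability [6, 16]. Each such design begins by diagonalizing the advection matrix, that is, by passing to Riemann coordinates. This paper asks what happens when those coordinates jump at random.

The robustness of backstepping to Markov-jumping parameters was studied by Auriol, Pereira and Kulcsár [3] and, for NO-approximated kernels, by Zhang, Auriol and Yu [17]. Later work treats PDE–ODE systems [11] and input delay [18]. The margin in [18] does not depend on the transition rates. In all these results the advection matrix is diagonal in the same coordinates in every mode.

The traffic example of [17] shows that this is a restriction. That model is written in flow and speed deviations. The transformation that diagonalizes it depends on the equilibrium density, which is the jumping parameter. If the deviations are continuous in time, each jump resets the Riemann variables and converts part of one wave into a wave traveling the other way.

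For deterministic switching, Amin, Hante and Bayen [1] treat non-diagonal systems under a commutativity assumption and give examples of instability caused by switching. Prieur, Girard and Witrant [12] allow mode-dependent Riemann coordinates and give sufficient Lyapunov and dwell-time conditions. An estimate that charges each jump its worst-case factor $1+O(\delta)$ reaches rates of order $1/\delta$ for a fixed Lyapunov functional. It does not show whether faster switching defeats the estimate, the controller, or every controller. Separately, waves in spatially homogeneous media that vary randomly in time are known to gain energy exponentially [8, 10, 13]. Those works do not address boundary control.

We make two contributions. First, we show that the nominal law tolerates rates of order $1/\delta^2$, with an explicit constant that is the same for every nominally stabilizing gain. Second, we give an explicit constant beyond which every causal controller fails, an uncertainty threshold in the spirit of [2]. For reversible chains with one scalar jumping parameter, or with equal nominal speeds, the constants agree. In the reversible scalar case we also determine the best asymptotic decay rate, under a sign condition. To our knowledge, these are the first matching bounds for boundary stabilization with non-commuting random advection matrices.

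The proofs use three classical ideas: perturbed Lyapunov functions [7], compensated compactness for transversal waves [14], and the description of a critical length by blow-up of a Riccati equation, which comes from neutron transport [5].

**Notation.** The $L^2$ norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Functions on $(0,1)$ are extended by zero to $\mathbb R$, and $|z|_\partial^2=|z(0)|^2+|z(1)|^2$. The diagonal part of a matrix $\Sigma$ is $\Sigma^{\rm d}$. Vector inequalities are componentwise. The positive constants $c,C$ may change from line to line.

## 2. Problem statement

### 2.1 System with jumping Riemann coordinates

Fix an irreducible generator $Q$ on $\{1,\dots,r\}$ with stationary law $\pi$, and write $\langle f,g\rangle_\pi=\sum_j\pi_jf_j\overline{g_j}$. Let $\theta(t)$ be a right-continuous chain with generator $\tau Q$, $\tau>0$, that is Markov with respect to a filtration $(\mathcal F_t)$. Consider

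$$\partial_tz+A_{\theta(t)}\partial_xz=\Sigma_{\theta(t)}z,\qquad x\in(0,1),\qquad z(\cdot,0)=z^0\in L^2(0,1)^2,\tag{1}$$

where

$$A_j=T_j^{-1}\Lambda_jT_j,\qquad \Lambda_j=\begin{pmatrix}\lambda_j&0\\0&-\mu_j\end{pmatrix},\qquad T_j=\begin{pmatrix}1&\delta a_j\\ \delta b_j&1\end{pmatrix}.\tag{2}$$

The state $z=(z_1,z_2)^\top$ is continuous in time with values in $L^2$. The Riemann variables $w=(u,v)^\top=T_{\theta(t)}z$ jump, and they satisfy

$$u(0,t)=\varphi_{\theta(t)}v(0,t),\qquad v(1,t)=\varrho_{\theta(t)}u(1,t)+\gamma_{\theta(t)}U(t).\tag{3}$$

The coefficients are real, constant in $x$, and may depend on $\delta>0$ but not on $\tau$. Throughout, we assume that as $\delta\to0$,

$$(\lambda_j,\mu_j,\Sigma_j,\varphi_j,\varrho_j,\gamma_j)\to(\lambda_0,\mu_0,\Sigma_0,\varphi_0,\varrho_0,1),\qquad a\to a^0,\quad b\to b^0\ \text{ in }\mathbb R^r,$$

with $\lambda_0,\mu_0>0$. We put $\Lambda_0=\operatorname{diag}(\lambda_0,-\mu_0)$ and consider only small $\delta$.

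Every family $A_j=\Lambda_0+\delta C_j+o(\delta)$ has the form (2), with $a_j^0=(C_j)_{12}/(\lambda_0+\mu_0)$ and $b^0_j=-(C_j)_{21}/(\lambda_0+\mu_0)$. The plant of [17] corresponds to $a=b=0$, $\gamma_j=1$ and $\Sigma_j^{\rm d}=0$.

A control is *admissible* if it is progressively measurable and $\mathbb E\int_0^TU^2dt<\infty$ for all $T$. It may be nonlinear, may be randomized, and may use the whole past of $z$ and $\theta$. We call the plant *unstabilizable* if, for each initial mode, there is $z^0\in L^2$ such that

$$\mathbb E\int_0^\infty\|z(t)\|^2dt=\infty\qquad\text{for every admissible control.}$$

### 2.2 NO-approximated nominal control law

For a gain $K\in L^2(0,1)^2$ we use the mode-independent law

$$U(t)=-\varrho_0z_1(1,t)+\langle z(t),K\rangle.\tag{4}$$

The closed-loop boundary conditions then give

$$z_1(0)=\varphi_0z_2(0)+o(1)|z(0)|,\qquad z_2(1)=\langle z,K\rangle+o(1)|z(1)|.\tag{5}$$

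We call $K$ *nominally stabilizing* if $\mathcal A_0z=-\Lambda_0z'+\Sigma_0z$, with $z_1(0)=\varphi_0z_2(0)$ and $z_2(1)=\langle z,K\rangle$, generates an exponentially stable semigroup.

If $\Sigma_0^{\rm d}=0$, the backstepping gain $K_{\rm bs}=(K^{vu}(1,\cdot),K^{vv}(1,\cdot))$ makes this semigroup vanish at time $t_f=1/\lambda_0+1/\mu_0$ [9, 15]. An NO approximation with $\|\hat K-K_{\rm bs}\|\le\epsilon$ is nominally stabilizing for small $\epsilon$, as in [16]. Indeed, treating $\langle z,\hat K-K_{\rm bs}\rangle$ as an input to the exact nominal loop gives $\|z(t)\|^2\le C\epsilon^2\int_{t-t_f}^t\|z\|^2ds$ for $t\ge t_f$.

**Lemma 1.** *For each admissible control, (1)–(3) has a unique solution. Let $N_T$ be the number of jumps in $[0,T]$. With $C$ depending on $T,\delta,\tau$,*

$$\sup_{t\le T}\|z\|^2+\int_0^T|z|_\partial^2dt\le C^{1+N_T}\Big(\|z^0\|^2+\int_0^TU^2dt\Big),\tag{6}$$

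$$\sup_{t\le T}\mathbb E\|z\|^2+\mathbb E\int_0^T|z|_\partial^2dt\le C\Big(\|z^0\|^2+\mathbb E\int_0^TU^2dt\Big).\tag{7}$$

*Under (4), the same holds without the terms in $U$.*

**Proof.** Between jumps, existence, uniqueness, $L^2$ traces and weighted energy identities are classical [4, Appendix A]. Under (4) the boundary condition can be solved for $v(1,t)$, and its integral term is handled by a contraction argument.

Choose positive affine weights $p,q$ with $q(0)/p(0)$ and $p(1)/q(1)$ large. Between jumps, the derivative of $\int(pu^2+qv^2)dx$ is at most $C\|z\|^2-c|z|^2_\partial+CU^2$, without the last term under (4). A jump multiplies this functional by at most a constant. Gronwall's inequality gives (6). Dynkin's formula, stopped at the $n$-th jump, and Gronwall's inequality give (7) as $n\to\infty$. ∎

The variable $N_T$ is dominated by a Poisson variable, so all its exponential moments are finite. For a functional $V_j$, we write $LV=\dot V_j+\tau\sum_kQ_{jk}V_k$ for its generator in mode $j$. The bounds (6)–(7) justify each use of Dynkin's formula below.

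### 2.3 Main results

For $f,g\in\mathbb R^r$ and real $\omega\ne0$, set

$$H_\omega(f,g)=-2\omega^2\big\langle f,Q(\omega^2I+Q^2)^{-1}g\big\rangle_\pi .$$

Zero is a simple eigenvalue of $Q$, and its other eigenvalues have negative real part. Hence $H_\omega$ is a bounded, even, rational function of $\omega$, with $H_0=0$ and $H_\infty(f,g)=-2\langle f,Qg\rangle_\pi$. Define

$$h(\omega)=\begin{pmatrix}H_\omega(b^0,a^0)&H_\omega(a^0,a^0)\\ H_\omega(b^0,b^0)&H_\omega(a^0,b^0)\end{pmatrix}.$$

This matrix describes energy exchange between the two waves at wavenumber $\tau\omega/(\lambda_0+\mu_0)$. Its off-diagonal entries are nonnegative, by Lemma 4 below.

For a real matrix $g$ with $g_{12},g_{21}\ge0$, consider

$$R'=F_g(R):=\frac{g_{12}}{\lambda_0}+\Big(\frac{g_{11}}{\lambda_0}+\frac{g_{22}}{\mu_0}\Big)R+\frac{g_{21}}{\mu_0}R^2,\qquad R(0)=\varphi_0^2.\tag{8}$$

The solution stays nonnegative. Let $[0,\mathcal E(g))$ be its maximal interval of existence. If $F_g>0$ on $[\varphi_0^2,\infty)$, then $\mathcal E(g)=\int_{\varphi_0^2}^\infty dR/F_g(R)$. Otherwise $\mathcal E(g)=\infty$. Put

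$$\chi_-=\inf_{\omega\in[0,\infty]}\mathcal E(h(\omega)),\qquad \chi_+=\mathcal E(h(\infty)).$$

Since $h$ is bounded, $0<\chi_-\le\chi_+\le\infty$.

**Theorem 2.** *Assume $\Sigma_0^{\rm d}=0$.*

*(i) Let $K$ be nominally stabilizing and $0<\chi<\chi_-$. There are $\delta^\star,C,\varsigma>0$ such that, whenever $\delta<\delta^\star$ and $\tau\delta^2\le\chi$, the law (4) gives*

$$\mathbb E\|z(t)\|^2\le Ce^{-\varsigma t}\|z^0\|^2\qquad\text{for all }t\ge0,\ z^0,\ \theta(0).\tag{9}$$

*(ii) Let $\chi>\chi_+$. There is $\delta^\star>0$ such that the plant is unstabilizable whenever $\delta<\delta^\star$ and $\tau\delta^2\ge\chi$.*

*(iii) Let $Q$ be reversible. Suppose that $\lambda_0=\mu_0$, or that $a^0=\alpha X$ and $b^0=\beta X$ for some $X\in\mathbb R^r$ and $\alpha,\beta\in\mathbb R$. Then $\chi_-=\chi_+$.*

The second alternative in (iii) holds whenever the advection matrix depends smoothly on one scalar parameter whose deviation is $\delta X_{\theta(t)}$. The stationary mean quadratic variation of that parameter per unit time is

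$$\Upsilon=\tau\delta^2\sum_{j,k}\pi_jQ_{jk}(X_k-X_j)^2=\tau\delta^2H_\infty(X,X).$$

**Corollary 3.** *Let $\Sigma_0^{\rm d}=0$ and let $Q$ be reversible. Suppose $a^0=\alpha X$ and $b^0=\beta X$, with $X$ nonconstant and $\alpha\beta>0$.*

*(a) In terms of $\Upsilon$, the threshold of Theorem 2 is*

$$\Upsilon^\star=\frac{\lambda_0\mu_0}{\alpha\beta(\mu_0-\lambda_0)}\,\ln\frac{\mu_0\alpha+\lambda_0\beta\varphi_0^2}{\lambda_0(\alpha+\beta\varphi_0^2)}.$$

*When $\lambda_0=\mu_0$, this is read as $\lambda_0/(\beta(\alpha+\beta\varphi_0^2))$.*

*(b) Keep $\Upsilon>0$ fixed. There is a unique $\varsigma^\star\in\mathbb R$ for which the denominator below is positive on $[\varphi_0^2,\infty)$ and*

$$\int_{\varphi_0^2}^\infty\frac{dR}{\Upsilon(\alpha+\beta R)(\alpha/\lambda_0+\beta R/\mu_0)+\varsigma^\star t_fR}=1.$$

*For each $\varsigma<\varsigma^\star$, the gain $K_{\rm bs}$ achieves (9) for all small $\delta$. For each $\varsigma>\varsigma^\star$ and all small $\delta$, no choice of admissible controls achieves (9).*

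**Remark.** The constants $\chi_\pm$ do not involve $K$, $\varrho_0$ or the in-domain couplings. Once an NO gain stabilizes the nominal plant, its error affects $\delta^\star$, $C$ and $\varsigma$, but not the leading-order margin. Unlike [17], we assume constant rates, and closeness of every mode to the nominal plant rather than closeness on average. We use no stability theorem from that paper.

## 3. Corrected Riemann coordinates for the stochastic system

Jumps contribute terms of size $\tau\delta$ to the generator of $\int(pu^2+qv^2)dx$. These are unbounded when $\tau\sim\delta^{-2}$. We remove them by a wavenumber-dependent correction of the Riemann coordinates.

Let $\mathcal S$ be the algebra of bounded rational functions of $\xi\in\mathbb R$. Each $m\in\mathcal S$ can be written as $m(\xi)=m(\infty)+\int\kappa(s)e^{-\mathrm i\xi s}ds$ with an exponentially decaying *kernel* $\kappa$. With $D=-\mathrm i\tau^{-1}\partial_x$,

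$$m(D)z(x)=m(\infty)z(x)+\tau\int\kappa(\tau(x-x'))z(x')\,dx'.$$

We write $m=O_{\mathcal S}(\eta)$ if $|m(\infty)|\le C\eta$ and $|\kappa(s)|\le C\eta e^{-c|s|}$, with $c,C$ independent of $\delta$. Such bounds are compatible with products and complex conjugation. For matrix symbols $P_j(\xi)$, define

$$(\mathcal LP)_j=\mathrm i\xi\,(A_j^\top P_j-P_jA_j)+\sum_kQ_{jk}P_k .$$

**Lemma 4.** *There are Hermitian symbols*

$$P_j^+=\operatorname{diag}(1,0)+O_{\mathcal S}(\delta),\qquad P_j^-=\operatorname{diag}(0,1)+O_{\mathcal S}(\delta)$$

*such that $P_j^\pm(\infty)A_j$ is real symmetric and, uniformly in $\xi$,*

$$\delta^{-2}(\mathcal LP^+)_j=\operatorname{diag}(h_{11},h_{12})+o(1),\qquad \delta^{-2}(\mathcal LP^-)_j=\operatorname{diag}(h_{21},h_{22})+o(1).\tag{10}$$

*Here $h$ is evaluated at $\omega=(\lambda_0+\mu_0)\xi$. Moreover $h_{12},h_{21}\ge0$.*

**Proof.** Let $\ell_j^+,\ell_j^-$ be the rows of $T_j$, so that $\ell_j^+A_j=\lambda_j\ell_j^+$ and $\ell_j^-A_j=-\mu_j\ell_j^-$. Put $d_j=\lambda_j+\mu_j$ and $\tilde Q=\operatorname{diag}(d_j)^{-1}Q$. This generator converges to the irreducible generator $Q/(\lambda_0+\mu_0)$. Hence $|e^{s\tilde Q}\tilde Q|\le Ce^{-cs}$ uniformly for small $\delta$. Define

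$$n(\xi)=\int_0^\infty e^{\mathrm i\xi s}e^{s\tilde Q}\tilde Qa\,ds,\qquad \psi=a+n.$$

Then $n=O_{\mathcal S}(1)$, $n(\infty)=0$, and $(\mathrm i\xi+\tilde Q)n=-\tilde Qa$. The last identity reads

$$\mathrm i\xi d_jn_j+(Q\psi)_j=0.\tag{11}$$

The corrected coordinate is the row vector

$$l_j=\ell_j^++\delta n_j\ell_j^-=(1+\delta^2n_jb_j,\ \delta\psi_j).$$

We have $l_j(A_j-\lambda_jI)=-\delta n_jd_j\ell_j^-$. By (11), with $nb$ the componentwise product,

$$\Delta_j:=-\mathrm i\xi\,l_j(A_j-\lambda_jI)+\sum_kQ_{jk}l_k=\delta^2\big((Q(nb))_j-b_j(Q\psi)_j,\ 0\big).$$

The rows of $Q$ sum to zero, so

$$(\mathcal L(l^*l))_j=l_j^*\Delta_j+\Delta_j^*l_j+\sum_kQ_{jk}(l_k-l_j)^*(l_k-l_j)=\delta^2\operatorname{diag}(m_j^+,m_j^-)+O(\delta^3),$$

where

$$m_j^+=2\operatorname{Re}\big[(Q(nb))_j-b_j(Q\psi)_j\big],\qquad m_j^-=\sum_kQ_{jk}|\psi_k-\psi_j|^2.$$

Next we remove the dependence on $j$. Write $\pi(m)=\sum_j\pi_jm_j$. Let $\tilde m^\pm=O_{\mathcal S}(1)$ solve $(Q\tilde m^\pm)_j=\pi(m^\pm)-m^\pm_j$ with $\pi(\tilde m^\pm)=0$. Set

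$$P_j^+=l_j^*l_j+\delta^2\tilde m_j^+(\ell_j^+)^\top\ell_j^++\delta^2\tilde m_j^-(\ell_j^-)^\top\ell_j^-.$$

The matrices $(\ell_j^\pm)^\top\ell_j^\pm A_j$ are symmetric. Thus $P_j^+(\infty)A_j$ is symmetric, and the added terms contribute to $\mathcal L$ only through $Q$. Therefore, uniformly in $\xi$,

$$(\mathcal LP^+)_j=\delta^2\operatorname{diag}(\pi(m^+),\pi(m^-))+O(\delta^3).$$

By dominated convergence, $n$ and $\psi$ converge uniformly to limits $n^0$ and $\psi^0=a^0+n^0$. By (11), $Q\psi^0=-\mathrm i\omega n^0$. For $\omega\neq0$ this gives $\psi^0=\mathrm i\omega(\mathrm i\omega+Q)^{-1}a^0$, and hence $\operatorname{Re}\psi^0=\omega^2(\omega^2+Q^2)^{-1}a^0$. Since $\pi Q=0$,

$$\pi(m^+)\to-2\operatorname{Re}\langle b^0,Q\psi^0\rangle_\pi=h_{11},$$

$$0\le\pi(m^-)\to-2\operatorname{Re}\langle\psi^0,Q\psi^0\rangle_\pi=-2\operatorname{Re}\langle a^0,Q\psi^0\rangle_\pi=h_{12}.$$

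The middle equality holds because $\langle n^0,Q\psi^0\rangle_\pi$ is purely imaginary. The case $\omega=0$ follows by continuity.

To construct $P^-$, exchange the two components, exchange $(a,\lambda)$ with $(b,\mu)$, and replace $\xi$ by $-\xi$. ∎

We also need to control products of waves that travel in opposite directions. Let $\mathsf d_0,\mathsf d_1$ be the Dirac masses at $0$ and $1$. For $f\in C^1[0,1]$, a solution in mode $j$ satisfies on $\mathbb R$

$$\partial_t(fz)+A_j\partial_x(fz)=(f'A_j+f\Sigma_j)z+f(0)A_jz(0)\mathsf d_0-f(1)A_jz(1)\mathsf d_1.\tag{12}$$

For $\nu\ge1$ let $J=(\nu+\partial_x)^{-1}$. It is compact from $L^2(0,1)$ to $L^2(\mathbb R)$, and

$$\|J\zeta\|=\|J^*\zeta\|\le\nu^{-1}\|\zeta\|,\qquad \|J\partial_x\zeta\|\le\|\zeta\|,\qquad \|J\mathsf d_{x}\|=(2\nu)^{-1/2}.\tag{13}$$

**Lemma 5.** *Let $\lambda,\mu>0$, and let $\zeta_1,\zeta_2\in C([t_0,t_1];L^2(\mathbb R))$ satisfy*

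$$\partial_t\zeta_1+\lambda\partial_x\zeta_1=G_1,\qquad \partial_t\zeta_2-\mu\partial_x\zeta_2=G_2,$$

*with $G_1,G_2\in L^2(t_0,t_1;H^{-1}(\mathbb R))$. For every Fourier multiplier $m$ of norm at most one,*

$$\begin{aligned}(\lambda+\mu)\Big|\int_{t_0}^{t_1}\langle m\zeta_2,\zeta_1\rangle dt\Big|\le{}&\frac1\nu\sum_{t\in\{t_0,t_1\}}\|\zeta_1\|\|\zeta_2\|+\int_{t_0}^{t_1}\big(\|JG_1\|\|\zeta_2\|+\|JG_2\|\|\zeta_1\|\big)dt\\&+(\lambda+\mu)\nu\int_{t_0}^{t_1}\min\{\|J\zeta_1\|\|\zeta_2\|,\|\zeta_1\|\|J\zeta_2\|\}\,dt.\end{aligned}$$

**Proof.** Since $\partial_xJ=I-\nu J$,

$$\frac d{dt}\langle mJ\zeta_2,\zeta_1\rangle=(\lambda+\mu)\langle m(I-\nu J)\zeta_2,\zeta_1\rangle+\langle mJG_2,\zeta_1\rangle+\langle m\zeta_2,J^*G_1\rangle.$$

Mollification in $x$ justifies this identity. Integrate in time and use (13). ∎

## 4. Lyapunov analysis below the threshold

In this section $\Sigma_0$ is an arbitrary matrix.

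**Proposition 6.** *Let $K$ be nominally stabilizing and let $\mathcal I\subset[0,\infty)$ be compact. Suppose that*

$$\mathcal E\big(\chi h(\omega)+2\Sigma_0^{\rm d}\big)>1\qquad\text{for all }\chi\in\mathcal I,\ \omega\in[0,\infty].$$

*Then (9) holds, with common constants $C,\varsigma>0$, for all small $\delta$ and all $\tau$ with $\tau\delta^2\in\mathcal I$.*

### 4.1 Construction of the Lyapunov functional

Fix $\chi\in\mathcal I$ and put $g(\xi)=\chi h((\lambda_0+\mu_0)\xi)+2\Sigma_0^{\rm d}$.

**Lemma 7.** *There is a real weight $y(x,\xi)=(p,q)^\top$, polynomial in $(1+\xi^2)^{-1}$ with coefficients in $C^1[0,1]$, such that $y(0,\xi)$ and $y(1,\xi)$ do not depend on $\xi$, and*

$$p,q\ge c,\qquad \Lambda_0\partial_xy+g^\top y\le-c\,(1,1)^\top,\qquad \lambda_0\varphi_0^2p(0)<\mu_0q(0).\tag{14}$$

**Proof.** By continuous dependence and compactness of $[0,\infty]$, there is $\eta>0$ such that

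$$R'=F_{g(\xi)}(R)+\eta(1+R),\qquad R(0)=\varphi_0^2+\eta$$

has a positive solution on $[0,1]$ for every $\xi$. Define

$$p'=-\Big(\frac{g_{11}}{\lambda_0}+\frac{g_{21}}{\mu_0}R+\eta\Big)p,\qquad p(0)=1,\qquad q=\frac{\lambda_0}{\mu_0}Rp.$$

Both components of $\Lambda_0\partial_xy+g^\top y$ equal $-\eta\lambda_0p$. Thus (14) holds, and $y(0,\xi)$ is constant.

To make $y(1,\xi)$ constant, choose $0<p_1<\min_\xi p(1,\xi)$ and $q_1>\max_\xi q(1,\xi)$. Let $\Theta(x)=((x-1+d)_+/d)^2$, and replace $p,q$ by

$$p-(p(1,\xi)-p_1)\Theta,\qquad q+(q_1-q(1,\xi))\Theta.$$

Each component of $\Lambda_0\partial_xy+g^\top y$ changes by an amount at most $-c\Theta'+C\Theta$. Since $\Theta'\ge\Theta/d$, this is nonpositive for small $d$. The weights also remain positive for small $d$.

Finally, $y$ is a continuous $C^1[0,1]^2$-valued function of $(1+\xi^2)^{-1}\in[0,1]$. Its Bernstein polynomials converge to it uniformly and have the same values at $x=0$ and $x=1$. One of high degree satisfies all the requirements. ∎

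For a finite sum $M(x,\xi)=\sum_nf_n(x)P_n(\xi)$ with real $f_n$, put

$$\mathcal V[M]=\operatorname{Re}\sum_n\langle P_n(D)z,f_nz\rangle .$$

The Lyapunov functional is

$$V_j=\mathcal V[M_j],\qquad M_j(x,\xi)=p(x,\xi)P_j^+(\xi)+q(x,\xi)P_j^-(\xi).$$

Let $\kappa_j(x,s)$ be the kernel of $M_j(x,\cdot)$. The weights do not depend on $\xi$ at the endpoints, so Lemma 4 gives

$$|\kappa_j(x,s)|\le C(\delta+|x-x_0|)e^{-c|s|},\qquad x_0\in\{0,1\}.\tag{15}$$

**Lemma 8.** *In mode $j$,*

$$LV=\mathcal V\big[\tau(\mathcal LM)_j+A_j^\top\partial_xM_j+\Sigma_j^\top M_j+M_j\Sigma_j\big]+B(0)-B(1),\tag{16}$$

*where*

$$B(x_0)=\operatorname{Re}\,(A_jz(x_0))^\top\Big\{M_j(x_0,\infty)z(x_0)+\tau\!\int_0^1\!\big[\kappa_j(x_0,\tau(x_0-x))+\kappa_j(x,\tau(x_0-x))\big]z(x)\,dx\Big\}.$$

**Proof.** By linearity, consider one term $f(x)P(\xi)$ of $M_j$, and split $P=P(\infty)+P^\circ$. The matrix $P(\infty)A_j$ is symmetric. The ordinary weighted energy identity therefore gives the contribution of $P(\infty)$, including the local part of $B$.

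Since $P^\circ=O(1/|\xi|)$, the self-adjoint operator $P^\circ(D)$ maps $H^{-1}$ to $L^2$ and $L^2$ to $H^1$. As in Lemma 5, we may differentiate $\langle P^\circ(D)z,fz\rangle$, using (12) for $z$ and for $fz$. The resulting terms are as follows.

- The two transport terms give the symbol $\mathrm i\tau\xi f(A_j^\top P^\circ-P^\circ A_j)$.
- The terms of order zero give $f'A_j^\top P^\circ+f(\Sigma_j^\top P^\circ+P^\circ\Sigma_j)$.
- The Dirac masses give $\pm\operatorname{Re}(A_jz(x_0))^\top\{fP^\circ(D)z+P^\circ(D)(fz)\}(x_0)$, which is the integral part of $B$.

Adding the jump term $\tau\sum_kQ_{jk}V_k$ proves (16). ∎

We will use an elementary Gårding inequality. Let $\sum_nf_n(x)m_n(\xi)\ge c_0>0$ be a fixed finite sum, with real $f_n\in C[0,1]$ and real $m_n\in\mathcal S$. Then, for large $\tau$,

$$\operatorname{Re}\sum_n\langle m_n(D)\zeta,f_n\zeta\rangle\ge\tfrac12c_0\|\zeta\|^2,\qquad\zeta\in L^2(0,1).\tag{17}$$

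To prove it, take finitely many $\Theta_i\in C_c^\infty(\mathbb R)$ with small supports and $\sum_i\Theta_i^2=1$ on $[0,1]$. Each $m_n$ is Lipschitz, so Young's inequality in Fourier variables gives $\|[\Theta_i,m_n(D)]\|=O(1/\tau)$. Up to $O(1/\tau)\|\zeta\|^2$, the left side of (17) is thus the sum of the same expressions for the functions $\Theta_i\zeta$. Freeze $f_n$ on each support, at a total cost of at most $c_0\|\zeta\|^2/4$, and apply Plancherel's theorem.

### 4.2 Mean-square exponential stability

**Proof of Proposition 6.** We claim that, uniformly for small $\delta$, for $\tau\delta^2\in\mathcal I$ and for $T>0$,

$$\mathcal N:=\mathbb E\|z(T)\|^2+\mathbb E\int_0^T\big(\|z\|^2+|z|_\partial^2\big)dt\le C\|z^0\|^2.\tag{18}$$

This claim implies (9). By the Markov property, it gives $\mathbb E\|z(T)\|^2\le C\,\mathbb E\|z(t)\|^2$ for $t\le T$. Integration in $t$ gives $T\,\mathbb E\|z(T)\|^2\le C^2\|z^0\|^2$. Take $T=2C^2$ and iterate.

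Suppose that (18) fails. Then there is a sequence of parameters, horizons and initial data with

$$\delta\to0,\qquad \tau\delta^2\to\chi\in\mathcal I,\qquad \mathcal N=1,\qquad \|z^0\|\to0.$$

We may assume that $\tau$ either tends to infinity or stays bounded. All limits below are along this sequence.

*Step 1: compact terms.* We show that, for every fixed compact operator $\mathcal C$ from $L^2(0,1)^2$ into a Hilbert space,

$$\mathbb E\int_0^T\|\mathcal Cz\|^2dt\to0.\tag{19}$$

The domain $D(\mathcal A_0^*)$ is dense. By finite-rank approximation, it suffices to treat $\mathcal Cz=\langle z,f\rangle$ with $f\in D(\mathcal A_0^*)$. Here

$$\mathcal A_0^*f=\Lambda_0f'+\Sigma_0^\top f+\mu_0f_2(1)K,$$

$$D(\mathcal A_0^*)=\{f\in H^1:\ f_1(1)=0,\ \lambda_0\varphi_0f_1(0)=\mu_0f_2(0)\}.$$

The graph norm is equivalent to the $H^1$ norm. Hence $\Psi(s)=e^{(t-s)\mathcal A_0^*}f$ satisfies $\|\Psi(s)\|_{H^1}\le Ce^{-c(t-s)}$. Integrate by parts in $\frac d{ds}\langle z,\Psi\rangle$ and use (5). All nominal terms cancel, and on every path

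$$|\langle z(t),f\rangle|\le Ce^{-ct}\|z^0\|+o(1)\int_0^te^{-c(t-s)}(\|z\|+|z|_\partial)\,ds.$$

Young's convolution inequality gives (19).

*Step 2: cross terms.* For fixed $m\in\mathcal S$ and $f\in C^1[0,1]$,

$$\mathbb E\int_0^T\langle m(D)z_2,fz_1\rangle dt\to0,\qquad \mathbb E\int_0^T\langle m(D)z_1,fz_2\rangle dt\to0.\tag{20}$$

Apply Lemma 5 on $[0,T]$, with the nominal speeds, to $(fz_1,z_2)$ and to $(z_1,fz_2)$. By (12), (13) and $A_j\to\Lambda_0$, the sources satisfy

$$\|JG_{1,2}\|\le(C\nu^{-1/2}+o(1))(\|z\|+|z|_\partial).$$

For fixed $\nu$, the expectation of the last term in Lemma 5 tends to zero by (19). The absolute values in (20) thus have upper limit at most $C\nu^{-1/2}$. Let $\nu\to\infty$.

*Step 3: boundary layers.* Assume $\tau\to\infty$. For $x_0\in\{0,1\}$, let $\Theta(x)=e^{-c\tau|x-x_0|/2}$, with $c$ as in (15). In mode $j$,

$$L\int_0^1\Theta(u^2-v^2)dx=\int_0^1\Theta'(\lambda_ju^2+\mu_jv^2)dx+O(|z|_\partial^2)+O(1+\tau\delta)\int_0^1\Theta|z|^2dx.$$

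The derivative $\Theta'=\pm c\tau\Theta/2$ has a fixed sign, and $1+\tau\delta=o(\tau)$. Dynkin's formula therefore gives

$$\tau\,\mathbb E\int_0^T\!\!\int_0^1\Theta|z|^2dx\,dt\le C.$$

By (15) and the Cauchy–Schwarz inequality, the integral part of $B(x_0)$ is bounded by

$$C(\delta+\tau^{-1})\,|z(x_0)|\Big(\tau\int_0^1\Theta|z|^2dx\Big)^{1/2}.$$

Its expected time integral tends to zero.

*Step 4: conclusion.* Still assume $\tau\to\infty$, and use the functional of Section 4.1 for the limit $\chi$. By Lemma 4, the symbol in (16) equals

$$\operatorname{diag}\big(\Lambda_0\partial_xy+g^\top y\big)+\big((\Sigma_0)_{12}\,p+(\Sigma_0)_{21}\,q\big)\begin{pmatrix}0&1\\1&0\end{pmatrix}+o(1).$$

The first term contributes at most $-c\|z\|^2$, by (14) and (17). The second is covered by (20). The remainder is a finite sum of fixed continuous functions of $x$ times multipliers that tend uniformly to zero, so it contributes $o(1)\|z\|^2$.

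The local part of $B(x_0)$ is

$$\lambda_0p(x_0)z_1(x_0)^2-\mu_0q(x_0)z_2(x_0)^2+o(1)|z(x_0)|^2.$$

By (5) and (14), the local part of $B(0)-B(1)$ is at most $-c|z|_\partial^2+C|\langle z,K\rangle|^2$. The last term is covered by (19).

Finally, (17) and Lemma 4 give $c\|z\|^2\le V_j\le C\|z\|^2$. Dynkin's formula now yields

$$c\,\mathcal N\le C\|z^0\|^2+o(1),$$

which contradicts $\mathcal N=1$.

If $\tau$ stays bounded, then $\chi=0$ and $g$ does not depend on $\xi$. Use instead $V_j=\int(p(x,0)u^2+q(x,0)v^2)dx$. Its jump term is $O(\tau\delta)\|z\|^2=o(1)\|z\|^2$, and it has no kernel terms. The same argument applies without Step 3 or (17). ∎

## 5. An obstruction for all causal controllers

### 5.1 A criterion at fixed amplitude

Fix $\delta$ and $\tau$. A jump from mode $j$ to mode $k$ multiplies $w$ by $S_{jk}=T_kT_j^{-1}$. Let $S_{jk}^{\circ2}$ be its entrywise square. For $y=(y_j)\in(\mathbb R^2)^r$, put

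$$(\mathcal Gy)_j=2(T_j\Sigma_jT_j^{-1})^{\rm d}y_j+\tau\sum_kQ_{jk}(S_{jk}^{\circ2})^\top y_k .$$

The off-diagonal entries of this $2r\times2r$ matrix are nonnegative.

**Lemma 9.** *Suppose there are $x_1\in(0,1]$ and $y_j=(p_j,q_j)^\top\in C^1([0,x_1])^2$ such that, for all $j$,*

$$\begin{gathered}\Lambda_jy_j'+(\mathcal Gy)_j\ge0,\qquad p_j(0)>0,\\ \lambda_j\varphi_j^2p_j(0)\ge\mu_jq_j(0),\qquad p_j(x_1)\le0\le q_j(x_1).\end{gathered}\tag{21}$$

*Then the plant is unstabilizable.*

The proof shows that, for highly oscillatory data, no causal control removes more energy than a perfectly absorbing boundary.

**Proof.** Fix an initial mode $j_0$. Suppose that every $z^0$ admits an admissible control with $\mathbb E\int_0^\infty\|z\|^2dt<\infty$.

*Step 1: a uniform cost bound.* The generator of $\int_0^1x(u^2-v^2)dx$ is $-\lambda_ju(1)^2-\mu_jv(1)^2+O(\|z\|^2)$. By (3),

$$\mathbb E\int_0^TU^2dt\le C\Big(\|z^0\|^2+\mathbb E\|z(T)\|^2+\mathbb E\int_0^T\|z\|^2dt\Big).$$

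Let $T\to\infty$ along a sequence on which $\mathbb E\|z(T)\|^2\to0$. This shows that $\mathbb E\int_0^\infty U^2dt<\infty$.

By (7), the pairs $(z^0,U)$ for which $\|z^0\|^2+\mathbb E\int_0^\infty(U^2+\|z\|^2)dt$ is finite form a Hilbert space with this squared norm. The projection onto $z^0$ is surjective. By the open mapping theorem, every $z^0$ admits a control with

$$\mathbb E\int_0^\infty(U^2+\|z\|^2)\,dt\le C\|z^0\|^2.\tag{22}$$

*Step 2: an energy that does not decay.* Choose a nonzero $f\in C_c^\infty(0,x_1)$ supported where $p_{j_0}>0$. Let $e_j=(e_j^+,e_j^-)^\top$ solve the deterministic system on $(0,1)$

$$\partial_te_j+\Lambda_j\partial_xe_j=(\mathcal G^\top e)_j,\qquad e_j^+(0,t)=\varphi_j^2e_j^-(0,t),\qquad e_j^-(1,t)=0.$$

Initially $e_{j_0}^+=f^2$, and all other components vanish. The solution is smooth. It is nonnegative by the sign property of $\mathcal G$.

Integration by parts and (21) show that $\sum_j\int_0^{x_1}y_j\cdot e_j\,dx$ is nondecreasing. It is positive at $t=0$. Hence

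$$\mathsf E(t):=\sum_j\int_0^1(e_j^++e_j^-)\,dx\ge c>0\qquad\text{for all }t\ge0.\tag{23}$$

*Step 3: no control reduces this energy.* Take the initial data $w^n(x,0)=(\sqrt2f(x)\cos nx,\,0)^\top$. Let $z^n$ be a controlled solution satisfying (22). Let $\tilde z^n$ have the same initial data and the same chain, but the boundary condition $\tilde v(1,t)=0$. We prove that, for each $T>0$,

$$\liminf_{n\to\infty}\mathbb E\|w^n(T)\|^2\ge\mathsf E(T).\tag{24}$$

Take $\Theta\in C_c^\infty(0,1)$ with $0\le\Theta\le1$. Let $Y_j=(Y_j^+,Y_j^-)^\top$ be the smooth solution of the backward problem

$$\partial_tY_j+\Lambda_j\partial_xY_j+(\mathcal GY)_j=0,\qquad Y_j^\pm(\cdot,T)=\Theta,$$

$$Y_j^+(1,t)=0,\qquad \mu_jY_j^-(0,t)=\lambda_j\varphi_j^2Y_j^+(0,t).$$

The quantity $\sum_j\int Y_j\cdot e_j\,dx$ is constant in time, so

$$\int_0^1Y_{j_0}^+(x,0)f^2dx=\sum_j\int_0^1\Theta\,(e_j^++e_j^-)(x,T)\,dx=:\mathsf E_\Theta.$$

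Consider the bilinear functional

$$W_j=\int_0^1(T_jz^n)^\top\operatorname{diag}(Y_j)\,T_j\tilde z^n\,dx.$$

In its generator, the boundary terms at $0$ cancel. Those at $1$ vanish whatever the control, because $Y_j^+(1,t)=0$ and $\tilde v^n(1,t)=0$. The equation for $Y$ cancels the coefficients of $u^n\tilde u^n$ and $v^n\tilde v^n$. Therefore

$$LW=\int_0^1k_j(x,t)\,(u^n\tilde v^n+\tilde u^nv^n)\,dx,$$

with smooth functions $k_j$ independent of $n$.

Apply Lemma 5 on each interval between jumps, with the speeds of the current mode, to $(k_ju^n,\tilde v^n)$ and to $(\tilde u^n,k_jv^n)$. Let $\Xi_n^2$ and $\tilde\Xi_n^2$ denote the left side of (6) for $z^n$ and $\tilde z^n$. By (12) and (13),

$$\Big|\int_0^TLW\,dt\Big|\le C\nu^{-1/2}(1+N_T)\,\Xi_n\tilde\Xi_n+C\nu\int_0^T\|z^n\|\,\|J\tilde z^n\|\,dt.$$

The expectation of $(1+N_T)\Xi_n\tilde\Xi_n$ is bounded in $n$. This follows from (6), (22), the Cauchy–Schwarz inequality and the exponential moments of $N_T$.

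On each path, $\tilde z^n(t)$ is the image of a weakly null sequence under a fixed bounded linear operator. Hence $\|J\tilde z^n(t)\|\to0$. By (6) and dominated convergence, $\mathbb E\int_0^T\|J\tilde z^n\|^2dt\to0$.

Let $n\to\infty$ and then $\nu\to\infty$. We obtain $\mathbb E\int_0^TLW\,dt\to0$. The initial value of $W$ tends to $\mathsf E_\Theta$, so Dynkin's formula gives

$$\mathbb E\int_0^1\Theta\,w^n(T)\cdot\tilde w^n(T)\,dx\to\mathsf E_\Theta.$$

The same argument with $\tilde z^n$ in place of $z^n$ gives $\mathbb E\int\Theta|\tilde w^n(T)|^2dx\to\mathsf E_\Theta$. Since $|w|^2\ge\Theta(2w\cdot\tilde w-|\tilde w|^2)$, the lower limit in (24) is at least $\mathsf E_\Theta$. Letting $\Theta\uparrow1$ proves (24).

Fatou's lemma, (22) and (24) now give $\int_0^\infty\mathsf E(T)\,dT<\infty$. This contradicts (23). ∎

### 5.2 The small-amplitude limit

**Proposition 10.** *Let $\Sigma_0$ be arbitrary, and let $\chi>0$ satisfy $\mathcal E(g)<1$ for $g=\chi h(\infty)+2\Sigma_0^{\rm d}$. Then, for all small $\delta$, the plant with $\tau\delta^2=\chi$ is unstabilizable. If $\Sigma_0^{\rm d}=0$, this holds simultaneously for all $\tau$ with $\tau\delta^2\ge\chi$.*

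**Proof.** For $\eta\ge0$, let $y=(p,q)^\top$ solve

$$\Lambda_0y'+g^\top y=\eta\,(1,1)^\top,\qquad \lambda_0p(0)=1,\qquad \mu_0q(0)=\varphi_0^2-\eta.$$

First take $\eta=0$. While $p>0$, the ratio $\mu_0q/(\lambda_0p)$ solves (8). The vector $y$ never vanishes. Hence the first zero of $p$ is $s_0=\mathcal E(g)$, and $q(s_0)>0$.

Blow-up in (8) requires $g_{21}>0$, so $\lambda_0p'(s_0)=-g_{21}q(s_0)<0$. We can therefore choose $s_1\in(s_0,1)$ with $p(s_1)<0<q(s_1)$. Fix $\eta>0$ small enough to preserve these two inequalities.

From (2),

$$S_{jk}^{\circ2}=I+\delta^2\begin{pmatrix}-2b_j(a_k-a_j)&(a_k-a_j)^2\\(b_k-b_j)^2&-2a_j(b_k-b_j)\end{pmatrix}+O(\delta^4).$$

Thus $\sum_kQ_{jk}S_{jk}^{\circ2}=\delta^2(h^{(j)}+o(1))$, with fixed matrices $h^{(j)}$ satisfying $\sum_j\pi_jh^{(j)}=h(\infty)$. Consequently there are $C^1$ functions $\tilde y_j$ with

$$\sum_kQ_{jk}\tilde y_k=(h(\infty)-h^{(j)})^\top y.$$

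Put $\Gamma=\tau\delta^2/\chi\ge1$, and define

$$y_j(x)=(y+\delta^2\tilde y_j)(\Gamma x),\qquad 0\le x\le x_1:=s_1/\Gamma.$$

In both cases of the proposition, $\Gamma^{-1}\Sigma_0^{\rm d}=\Sigma_0^{\rm d}$. Hence, uniformly in $x$ and $\Gamma$,

$$\Gamma^{-1}\big(\Lambda_jy_j'+(\mathcal G(y_k)_k)_j\big)(x)=(\Lambda_0y'+g^\top y)(\Gamma x)+o(1)=\eta\,(1,1)^\top+o(1).$$

The boundary inequalities in (21) hold strictly in the limit $\delta\to0$. Lemma 9 therefore applies for small $\delta$. ∎

### 5.3 Proofs of the main results

**Proof of Theorem 2.** We have $\mathcal E(\chi g)=\mathcal E(g)/\chi$ for $\chi>0$, and $\mathcal E(0)=\infty$. Thus (i) follows from Proposition 6 with $\mathcal I=[0,\chi]$, and (ii) follows from Proposition 10.

For (iii), $-Q$ is self-adjoint for $\langle\cdot,\cdot\rangle_\pi$. Let $\nu_k>0$ be its nonzero eigenvalues, and let $\hat f_k,\hat g_k$ be coefficients in an orthonormal eigenbasis. Then

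$$H_\omega(f,g)=\sum_k\frac{2\nu_k\omega^2}{\omega^2+\nu_k^2}\,\hat f_k\hat g_k .$$

So $H_\omega$ is symmetric, and $0\le H_\omega(f,f)\le H_\infty(f,f)$. In the two cases of (iii) we have, respectively,

$$F_{h(\omega)}(R)=\lambda_0^{-1}H_\omega(a^0+Rb^0,\,a^0+Rb^0),$$

$$F_{h(\omega)}(R)=H_\omega(X,X)\,(\alpha+\beta R)\Big(\frac\alpha{\lambda_0}+\frac{\beta R}{\mu_0}\Big).\tag{25}$$

In either case $F_{h(\infty)}\ge F_{h(\omega)}$ wherever $F_{h(\omega)}>0$. Hence $\mathcal E(h(\omega))\ge\mathcal E(h(\infty))$ for every $\omega$. ∎

**Proof of Corollary 3.** Part (a) follows by integrating the reciprocal of (25) at $\omega=\infty$.

For (b), put $\chi=\tau\delta^2$, which is fixed. Replace $z,U$ by $e^{\varsigma t/2}z,\ e^{\varsigma t/2}U$. This adds $\varsigma I/2$ to each $\Sigma_j$, and so adds $\varsigma t_fR$ to the Riccati polynomials in Propositions 6 and 10. The nominal loop with gain $K_{\rm bs}$ still vanishes at time $t_f$.

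Since $\alpha\beta>0$, (25) shows that $\mathcal E(\chi h(\omega)+\varsigma I)$ is smallest at $\omega=\infty$. As a function of $\varsigma$, this minimum is infinite up to the value at which the polynomial becomes positive on $[\varphi_0^2,\infty)$. It then decreases continuously and strictly from $\infty$ to $0$. Thus $\varsigma^\star$ is well defined. Apply Proposition 6 with $\mathcal I=\{\chi\}$ if $\varsigma<\varsigma^\star$, and Proposition 10 if $\varsigma>\varsigma^\star$. ∎

## 6. Applications to traffic and gas flow

### 6.1 Traffic flow model

In the flow and speed deviations $(\tilde q,\tilde v)$, the congested linearized Aw–Rascle–Zhang model of [17] has the advection matrix

$$\begin{pmatrix}\lambda_j&-\rho_j^\star\mu_j\\0&-\mu_j\end{pmatrix},$$

where $\rho_j^\star=\rho_0^\star+\delta X_j$ is the equilibrium density. Its Riemann variables are $\tilde q-\mathsf r_j\tilde v$ and $\tilde v$, with $\mathsf r_j=\rho_j^\star\mu_j/(\lambda_j+\mu_j)$. For the linear pressure law simulated in [17], $\mathsf r_j=2\rho_j^\star-\rho_m$, where $\rho_m$ is the maximal density.

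Take $z=(\tilde q-\mathsf r_0\tilde v,\tilde v)$, and normalize the road length and the input. We obtain (1)–(3) with

$$a_j=-2X_j,\qquad b_j=0.$$

The relaxation term gives $\Sigma_0^{\rm d}\ne0$, which Proposition 6 allows. Since $b=0$, equation (8) is linear and never blows up. Hence, for every nominally stabilizing gain and **every** finite $\chi$, the law (4) is mean-square exponentially stabilizing for small $\delta$ and all $\tau\le\chi/\delta^2$.

The resets of the Riemann variables therefore create no threshold in this model at this scale. The reason is that the speed is a Riemann variable in every mode, so jumps transfer energy in one direction only.

### 6.2 Gas pipe with a jumping sound speed

Consider a pipe of length $L$, closed at $x=0$ and controlled through the mass flow at $x=L$:

$$\partial_t\rho+\partial_xm=0,\qquad \partial_tm+s_{\theta(t)}^2\,\partial_x\rho=0,\qquad m(0,t)=0,\qquad m(L,t)=U(t)/2.$$

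Let $s_j=s_0e^{\delta X_j}$ with $X$ nonconstant, and let $Q$ be reversible. With $z=(m+s_0\rho,\,m-s_0\rho)$ and the length scaled to one,

$$\delta a_j=\delta b_j=-\tanh(\delta X_j/2),\qquad \varphi_j=\varrho_j=-1,\qquad \gamma_j=1+\delta a_j,\qquad \lambda_0=\mu_0=s_0/L.$$

Thus $\alpha=\beta=-1/2$, and Corollary 3 gives

$$\Upsilon^\star=\frac{2s_0}{L}.$$

The deciding quantity, as $\delta\to0$, is the mean quadratic variation of $\ln s_{\theta(t)}$ over one transit time $L/s_0$. If its limit is less than $2$, the nominal law stabilizes the pipe. If its limit exceeds $2$, no causal controller does, although every mode is arbitrarily close to the nominal one.

## 7. Conclusions

When the Riemann coordinates of a $2\times2$ hyperbolic system make small Markov jumps, the relevant measure of uncertainty is the switching rate times the squared amplitude. Below an explicit value of this product, exact and sufficiently accurate NO-approximated backstepping laws are mean-square stabilizing. Above a second explicit value, which may be infinite, every causal controller fails. The values coincide for reversible chains with one scalar jumping parameter or with equal nominal speeds.

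The thresholds are asymptotic, and the proof gives no numerical value for $\delta^\star$. The critical case, the range between $\chi_-$ and $\chi_+$ when they differ, and time-dependent transition rates remain open.

## References

[1] S. Amin, F. M. Hante, A. M. Bayen. Exponential stability of switched linear hyperbolic initial-boundary value problems. *IEEE Trans. Automat. Control* 57, 2012.

[2] M. Athans, R. Ku, S. B. Gershwin. The uncertainty threshold principle: some fundamental limitations of optimal decision making under dynamic uncertainty. *IEEE Trans. Automat. Control* 22, 1977.

[3] J. Auriol, M. Pereira, B. Kulcsár. Mean-square exponential stabilization of coupled hyperbolic systems with random parameters. *IFAC-PapersOnLine* 56, 2023.

[4] G. Bastin, J.-M. Coron. *Stability and Boundary Stabilization of 1-D Hyperbolic Systems*. Birkhäuser, 2016.

[5] R. Bellman, R. Kalaba, G. M. Wing. On the principle of invariant imbedding and one-dimensional neutron multiplication. *Proc. Natl. Acad. Sci. USA* 43, 1957.

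[6] L. Bhan, Y. Shi, M. Krstic. Neural operators for bypassing gain and control computations in PDE backstepping. *IEEE Trans. Automat. Control* 69, 2024.

[7] G. Blankenship, G. C. Papanicolaou. Stability and control of stochastic systems with wide-band noise disturbances. I. *SIAM J. Appl. Math.* 34, 1978.

[8] R. Carminati, H. Chen, R. Pierrat, B. Shapiro. Universal statistics of waves in a random time-varying medium. *Phys. Rev. Lett.* 127, 2021.

[9] J.-M. Coron, R. Vazquez, M. Krstic, G. Bastin. Local exponential $H^2$ stabilization of a $2\times2$ quasilinear hyperbolic system using backstepping. *SIAM J. Control Optim.* 51, 2013.

[10] J. Garnier. Wave propagation in periodic and random time-dependent media. *Multiscale Model. Simul.* 19, 2021.

[11] K. Lyu, U. Biccari, J. Wang. Robust stabilization of hyperbolic PDE-ODE systems via neural operator-approximated gain kernels. arXiv:2508.03242, 2025.

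[12] C. Prieur, A. Girard, E. Witrant. Stability of switched linear hyperbolic systems by Lyapunov techniques. *IEEE Trans. Automat. Control* 59, 2014. Full version: arXiv:1307.4973.

[13] Y. Sharabi, E. Lustig, M. Segev. Disordered photonic time crystals. *Phys. Rev. Lett.* 126, 163902, 2021.

[14] L. Tartar. Compensated compactness and applications to partial differential equations. In *Nonlinear Analysis and Mechanics: Heriot-Watt Symposium IV*. Pitman, 1979.

[15] R. Vazquez, M. Krstic, J.-M. Coron. Backstepping boundary stabilization and state estimation of a $2\times2$ linear hyperbolic system. *Proc. IEEE CDC-ECC*, 2011.

[16] S. Wang, M. Diagne, M. Krstic. Backstepping neural operators for $2\times2$ hyperbolic PDEs. *Automatica*, 2025.

[17] Y. Zhang, J. Auriol, H. Yu. Operator learning for robust stabilization of linear Markov-jumping hyperbolic PDEs. arXiv:2412.09019, 2024.

[18] Y. Zhang, Y. Cao, H. Yu, L. Liu. Robust stabilization of linear Markov-jumping hyperbolic PDEs with boundary input delay. arXiv:2607.02081, 2026.
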